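# Exact Oracles, Stochastic Rates: An Exponential Separation between Bilevel and Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly-convex-strongly-concave minimax problems with Lipschitz gradients can be solved at a linear rate. The standard linear rates for bilevel optimization also need a Lipschitz inner Hessian, and existing lower bounds separate the two problems only by powers of a condition number. We show that under equal assumptions the gap is exponential. We construct bilevel problems with an affine inner solution, an objective with identity Hessian, and condition numbers close to one, on which every randomized algorithm needs $\widetilde\Omega(\min\{p,\log\rho,1/\epsilon\})$ queries for exact gradients and full Hessians. Here $p$ is the dimension and $\rho$ is the Lipschitz constant of the inner Hessian. Each of the three terms is attained up to logarithmic factors. We then determine, up to logarithmic factors, the complexity of strongly-convex-strongly-convex and convex-strongly-convex bilevel optimization without Lipschitz Hessians or bounded gradients, in high dimension and for a constant inner condition number. Although the oracle is exact, the optimal rates are those of stochastic convex optimization.

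**Keywords:** bilevel optimization, minimax optimization, oracle complexity, hypergradient estimation, Gaussian random fields.

## 1 Introduction

Meta-learning and hyperparameter tuning lead to bilevel problems of the form
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).\tag{1}$$
Minimax optimization is the case $g=-f$. Ji and Liang (2021) asked whether the general problem is provably harder. For convex and strongly convex $\Phi$, they proved that it has a worse dependence on the strong convexity parameter of $g(x,\cdot)$. Chen, Ji and Zhang (2025) sharpened this dependence.

These separations are polynomial, and they vanish when the condition numbers are constant. Moreover, the matching algorithms use an assumption that minimax algorithms do not need: the second derivatives of $g$ must be $\rho$-Lipschitz. This leaves the comparison incomplete.

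1. *How much harder is bilevel optimization than minimax optimization when both are only assumed to have Lipschitz gradients?*

The usual reason for the extra assumption is that it makes $\Phi$ smooth. One might hope to assume that smoothness directly.

2. *If $\Phi$ is smooth and strongly convex, can its gradient be computed cheaply, or its minimizer found at a linear rate, without a bound on $\rho$?*

Ji and Liang also removed the customary global bound on $\nabla_yf$. Their guarantees depend instead on the norm of $\nabla_yf$ at the solution.

3. *What is the optimal complexity when both assumptions are removed, and what role does that norm play?*

We answer the first two questions, and we answer the third for a constant inner condition number.

**Table 1.** Complexity of finding an $\epsilon$-solution in high dimension when $\kappa_y=O(1)$. The notation is defined in Section 2.1.

| Problem class | Strongly convex $\Phi$ | Convex $\Phi$ |
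|---|---|---|
| Quadratic $g$ (Ji and Liang, 2021) | $\widetilde O\big(\sqrt{L_0/\mu_x}\big)$ | $\widetilde O\big(B\sqrt{L_0/\epsilon}\big)$ |
| Lipschitz gradients, **lower bound** (Theorems 2, 3) | $\widetilde\Omega\big(\frac{L_0^2}{\mu_x^2}+\frac{\sigma^2}{\mu_x\epsilon}\big)$ | $\widetilde\Omega\big(\frac{(\sigma+L_0B)^2B^2}{\epsilon^2}\big)$ |
| Lipschitz gradients, **upper bound** (Theorems 4, 5) | $\widetilde O\big(\frac{L_0^2}{\mu_x^2}+\frac{\sigma^2}{\mu_x\epsilon}\big)$ | $\widetilde O\big(\frac{(\sigma+L_0B)^2B^2}{\epsilon^2}\big)$ |

### 1.1 Summary of Contributions

- **An exponential separation.** On well-conditioned problems with smooth $\Phi$, the randomized complexity is $\min\{p,\log\rho,1/\epsilon\}$ and the deterministic complexity is $\min\{p,\log\rho\}$, up to factors polylogarithmic in $p/\epsilon$ (Theorems 1 and 6). The minimax problems in the same class need only $O(\log^2(1/\epsilon))$ queries, for all $p$ and $\rho$.

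- **A limit on hypergradient estimation.** Without a bound on $\rho$, estimating one hypergradient to accuracy $\delta$ takes $\widetilde\Omega(\min\{p,\delta^{-2}\})$ queries. A value of $\Phi$ takes $O(\log(1/\delta))$. At high accuracy, no method is substantially better than coordinatewise finite differences.

- **Matching bounds for both geometries.** The bounds in Table 1 match in every displayed parameter. The norm of $\nabla_yf$ at the solution acts as a noise level. Even when it vanishes, the optimal dependence on $L_0/\mu_x$ is the fourth power of the dependence for quadratic $g$.

In all our hard instances, $\Phi$ is an isotropic quadratic and $y^*$ is affine, so the hardness does not come from nonsmoothness of $\Phi$. We hide the slope of $y^*$ behind a bounded Gaussian random field that is repeated at every scale near the graph of $y^*$.

### 1.2 Related Works

Finite-time guarantees for (1) under Lipschitz second derivatives go back to Ghadimi and Wang (2018). The closest lower bounds are those of Ji and Liang (2021) and Chen, Ji and Zhang (2025), which use quadratic inner problems and zero-chains.

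For nonconvex $\Phi$ and noisy oracles, lower bounds were obtained by Kwon, Kwon and Lyu (2024), Gu, Wu and Yang (2026), Pan and Yang (2026), and Zhang et al. (2026). The first of these uses a scalar inner variable and an outer function linear in it, as we do. The last also contains a hierarchical instance with exact gradients.

Grazzi, Pontil and Salzo (2024) prove linear rates for nonsmooth implicit differentiation under piecewise smoothness, with constants that depend on the pieces. Theorem 1 shows that first-order constants alone cannot give such rates. Jordan et al. (2023) separate deterministic from randomized algorithms for nonsmooth nonconvex objectives. Our separation of the two occurs for a quadratic objective.

For convex-concave minimax problems, Kovalev and Gasnikov (2022) obtain the optimal linear rate using only Lipschitz gradients and strong convexity-concavity.

We borrow several tools. The trace–rank argument in Lemma 2 extends, to derivative observations, the argument behind Vybíral's (2020) variant of the Schur product theorem. The dyadic gluing in (2) follows the idea of Whitney's extension theorem. Our algorithm combines the penalty estimator of Kwon et al. (2023) with ball smoothing (Nemirovski and Yudin, 1983; Flaxman, Kalai and McMahan, 2005).

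## 2 Preliminaries on Bilevel Optimization

### 2.1 Bilevel Problem Class

**Assumption 1.** The functions $f$ and $g$ are continuously differentiable, $\nabla f$ is $L$-Lipschitz, and $g(x,\cdot)$ is $\mu_y$-strongly convex. The map $\nabla_yg$ is $\widetilde L_{xy}$-Lipschitz in $x$ and $\widetilde L_y$-Lipschitz in $y$.

The next assumption is imposed only where stated. The value $\rho=\infty$ means that it is absent.

**Assumption 2.** The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz.

**Definition 1 (Problem classes).** Suppose that Assumption 1 holds and that $\Phi$ has a minimizer $x^*$ with
$$\|x^*\|\le B,\qquad \|y^*(0)\|\le D,\qquad \|\nabla_yf(x^*,y^*(x^*))\|\le U,$$
where $B,D>0$ and $U\ge0$.

- $\mathcal F_{scsc}$ consists of these problems with $\mu_x$-strongly convex $\Phi$.
- $\mathcal F_{csc}$ consists of these problems with convex $\Phi$.
- The *well-conditioned class* $\mathcal W(p,\rho)$ consists of these problems with $B=D=U=1$, $f,g\in C^2$, $\|\nabla^2f\|,\|\nabla^2g\|\le2$ and $\mu_y=\frac12$, for which Assumption 2 holds and $\Phi$ is $\frac12$-strongly convex and $2$-smooth.

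We write
$$\kappa_y=\widetilde L_y/\mu_y,\qquad \Lambda=\widetilde L_{xy}/\mu_y,\qquad L_0=L\Lambda^2,\qquad \sigma=\Lambda U.$$
Throughout, $\kappa_y\ge2$, $\Lambda\ge1$ and $\mu_x\le L_0/8$. This can be arranged by enlarging the Lipschitz constants. The map $y^*$ is $\Lambda$-Lipschitz, because
$$\mu_y\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x,y^*(x'))\|\le\widetilde L_{xy}\|x-x'\|.$$

### 2.2 Algorithm Class

A *query* at $(x,y)$ returns the exact values and gradients of $f$ and $g$, and their full Hessians where these exist. An algorithm chooses its queries and its output as measurable functions of a random seed and the previous answers. There is no span restriction. This model includes implicit differentiation, iterative differentiation, penalty methods and Newton methods.

### 2.3 Complexity Measures

An *$\epsilon$-solution* is a point $\hat x$ with $\Phi(\hat x)-\Phi(x^*)\le\epsilon$. The complexity of a class is the least number of queries with which some algorithm finds an $\epsilon$-solution with probability at least $1/2$ on every instance.

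The letters $c$ and $C$ denote positive absolute constants. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithms of $p$, $1/\epsilon$ and the class parameters other than $\rho$.

## 3 Lower Bounds for Bilevel Optimization

### 3.1 Strongly-Convex-Strongly-Convex Bilevel Optimization

We begin with problems whose condition numbers are all constant.

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\rho\in[2,\infty]$, $0<\epsilon\le\epsilon_0$, and*
$$1\le T\le c\min\Big\{p,\ \log\rho,\ \frac1{\epsilon\log(1/\epsilon)}\Big\}.$$
*For every randomized algorithm with $T$ queries, there is an instance in $\mathcal W(p,\rho)$ on which it finds an $\epsilon$-solution with probability at most $1/4$. For deterministic algorithms, the last entry of the minimum can be deleted.*

*In both cases, the instance has a scalar inner variable, $g\in C^\infty$, and*
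$$f(x,y)=\tfrac12\|x\|^2-y,\qquad 0.9I\preceq\nabla^2g\preceq1.1I,\qquad y^*(x)=\langle a,x\rangle+\theta$$
*for some $a\in\mathbb R^p$ and $\theta\in[0,1)$.*

On these instances, $\Phi(x)-\Phi(x^*)=\frac12\|x-a\|^2$ and $\nabla\Phi(0)=-a$. Taking $\epsilon=\delta^2/2$ gives the following consequence.

**Corollary 1.** *For small $\delta$, estimating $\nabla\Phi(0)$ to error $\delta$ with probability $1/2$ on $\mathcal W(p,\rho)$ requires $\Omega(\min\{p,\log\rho,\delta^{-2}/\log(1/\delta)\})$ queries.*

#### Proof Sketch of Theorem 1

The complete proof is in Appendices A and B.

**Step 1 (hide a slope).** Let $h(x)=\langle a,x\rangle+w(x)$, where $w$ is a periodic Gaussian field whose derivatives of order at most three are uniformly small. Each gradient of $h$ is a noisy sample of $a$. Nearby samples are correlated, so an algorithm might try to cancel their noise. We choose the covariance of $w$ to be the square of a positive definite kernel. In most directions, $n$ adaptive second-order queries then leave at least the posterior variance left by $2n$ independent samples.

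**Step 2 (construct the inner problem).** Split $\frac12r^2$, where $r=y-\langle a,x\rangle-\theta$, into pieces supported on $|r|\approx2^{-k}$. In the $k$th piece, replace $\langle a,x\rangle$ by $2^{-k}h(2^kx)$. This changes the Hessian only slightly and leaves the inner minimizer unchanged. Outside a thin layer around $r=0$, a query to $g$ can be answered with four queries about $h$.

**Step 3 (protect the thin layer).** The $k$th piece uses only about $k$ binary digits of $\theta$. A counting argument shows that $T$ queries are unlikely to reach $|r|\le2^{-CT}$.

**Step 4 (combine the steps).** In dimension $16T$, the squared error in estimating $a$ remains of order $1/(T\log T)$, while $\rho\le2^{CT}$.

The next theorem gives the dependence on the class parameters.

**Theorem 2.** *Let $0<\epsilon\le\mu_xB^2/72$ and*
$$H_{scsc}=\frac{L_0^2}{\mu_x^2}+\frac{\sigma^2}{\mu_x\epsilon}.$$
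*If $1\le T\le c\min\{p,H_{scsc}/\log H_{scsc}\}$, then every randomized algorithm with $T$ queries finds an $\epsilon$-solution with probability at most $1/4$ on some instance in $\mathcal F_{scsc}$. The instance is $C^\infty$, has affine $y^*$, and satisfies $\nabla^2\Phi=\mu_xI$.*

The second term of $H_{scsc}$ comes from rescaling the construction of Theorem 1. For the first, we modify $f$ near the solution so that its inner gradient vanishes there. The algorithm cannot detect this modification until it has located the solution.

### 3.2 Convex-Strongly-Convex Bilevel Optimization

**Theorem 3.** *Let $0<\epsilon\le L_0B^2/576$ and*
$$H_{csc}=\frac{(\sigma+L_0B)^2B^2}{\epsilon^2}.$$
*If $1\le T\le c\min\{p,H_{csc}/\log H_{csc}\}$, then every randomized algorithm with $T$ queries finds an $\epsilon$-solution with probability at most $1/4$ on some instance in $\mathcal F_{csc}$. The instance is $C^\infty$, with affine $y^*$ and quadratic $\Phi$.*

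Theorems 2 and 3 are proved in Appendix C.

## 4 A Randomized Gradient Method and Upper Bounds

### 4.1 Perturbed Bilevel Optimization Algorithm: PertBiO

For small $s>0$, the penalty function
$$\Phi_s(x)=\frac1s\Big(\min_y\,[g(x,y)+sf(x,y)]-\min_yg(x,y)\Big)$$
is close to $\Phi$ in value. Without Assumption 2, its gradient need not be close to a gradient of $\Phi$. After averaging over a small ball, however, closeness in value implies closeness of gradients. Algorithm 1 therefore evaluates $\nabla\Phi_s$ at a random nearby point. It uses only first derivatives.

**Algorithm 1 (PertBiO).** The parameters are $\beta,\nu,s,\xi,K$ and $\lambda\in(0,1]$. Set $x_0=0$. For $k=0,\dots,K-1$:

1. Draw $z_k$ uniformly from the ball of radius $\nu$ around $x_k$.
2. Run accelerated gradient descent from $0$ to obtain points $y_k$ and $y_k'$ within distance $\xi$ of the minimizers of $g(z_k,\cdot)$ and $(g+sf)(z_k,\cdot)$, respectively.
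3. Set $G_k=\nabla_xf(z_k,y_k')+s^{-1}\big(\nabla_xg(z_k,y_k')-\nabla_xg(z_k,y_k)\big)$.
4. Let $x_{k+1}$ be the projection of $x_k-\beta G_k$ onto $\{\|x\|\le B\}$.

Return the average $\hat x$ of $x_0,\dots,x_{K-1}$ with weights proportional to $\lambda^{-k}$.

The parameter choices and the proofs for this section are in Appendix D.

### 4.2 Strongly-Convex-Strongly-Convex Bilevel Optimization

**Theorem 4.** *On $\mathcal F_{scsc}$, PertBiO achieves $\mathbb E\Phi(\hat x)-\Phi(x^*)\le\epsilon$ with $\widetilde O(\sqrt{\kappa_y}\,H_{scsc})$ gradient queries.*

### 4.3 Convex-Strongly-Convex Bilevel Optimization

**Theorem 5.** *On $\mathcal F_{csc}$, PertBiO achieves $\mathbb E\Phi(\hat x)-\Phi(x^*)\le\epsilon$ with $\widetilde O(\sqrt{\kappa_y}\,(1+H_{csc}))$ gradient queries.*

Neither theorem requires Assumption 2, a global bound on $\nabla_yf$, or differentiability of $\Phi$. By Markov's inequality, running with accuracy $\epsilon/2$ gives an $\epsilon$-solution with probability at least $1/2$.

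### 4.4 Optimality and Discussion

**Optimality.** Suppose that $\kappa_y=O(1)$, which is also the regime in which the bounds of Ji and Liang match. In the accuracy ranges of Theorems 2 and 3, the two classes have complexities $\widetilde\Theta(H_{scsc})$ and $\widetilde\Theta(H_{csc})$ once $p$ is at least the corresponding $H$. For general $\kappa_y$, our bounds differ by a factor $\sqrt{\kappa_y}$.

**The gradient at the solution.** The terms $\sigma^2/(\mu_x\epsilon)$ and $\sigma^2B^2/\epsilon^2$ are the usual rates of stochastic convex optimization with noise level $\sigma$. In high dimension, the complexity of $\mathcal F_{scsc}$ is polylogarithmic in $1/\epsilon$ when $U=0$ and nearly linear in $1/\epsilon$ when $U>0$.

**Comparison to minimax optimization.** If $g=-f$, then $\nabla_yf(x,y^*(x))=0$ for every $x$. The hypergradient therefore does not involve the derivative of $y^*$, which is the quantity that our construction hides.

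## 5 Upper Bounds for Well-Conditioned Problems

All three terms in Theorem 1 are attainable.

**Theorem 6.** *Let $0<\epsilon\le1/2$ and $\rho\ge2$. On $\mathcal W(p,\rho)$, an $\epsilon$-solution can be found:*

1. *deterministically, with $O(\log(\rho/\epsilon)\log(1/\epsilon))$ queries;*
2. *deterministically, with $O(p\log(p/\epsilon)\log(1/\epsilon))$ queries;*
3. *with probability $1/2$, with $O(\epsilon^{-1}\log(p/\epsilon)\log(1/\epsilon))$ queries.*

*On the instances with $g=-f$, a deterministic algorithm needs only $O(\log^2(1/\epsilon))$ queries.*

The three methods are implicit differentiation, finite differences and PertBiO. The proof is in Appendix E.

**Corollary 2 (Exponential separation).** *For $p=\lceil1/\epsilon\rceil$, the class $\mathcal W(p,\infty)$ has complexity $\widetilde\Theta(1/\epsilon)$. Its minimax subclass has complexity $O(\log^2(1/\epsilon))$.*

## 6 Conclusion and Discussion

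With Lipschitz gradients alone, exact access to a bilevel problem can be as weak as noisy access to its hypergradient. This remains true when $\Phi$ and $y^*$ are as regular as possible.

**The size of $\rho$.** Our instances have $\rho$ exponential in the number of queries. Part 1 of Theorem 6 shows that this is unavoidable for well-conditioned problems. The separation concerns guarantees that are uniform over functions with Lipschitz gradients, as minimax guarantees are. It is consistent with existing rates for fixed $\rho$.

**Remaining questions.** We have not determined whether the factor $\sqrt{\kappa_y}$ in Theorems 4 and 5 is necessary. We also do not know the optimal rate for a smooth nonconvex $\Phi$ without Assumption 2.

# Appendix

## A Recovering a Slope from a Bounded Perturbation

Let $d\ge5$ and $P=2d^2$. For a compactly supported function $F$ on $\mathbb R^d$, let
$$\bar F(x)=\sum_{m\in\mathbb Z^d}F(x+Pm).$$
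If $F$ is smooth and positive definite, the Fourier coefficients of $\bar F$ are nonnegative and decay faster than any polynomial. In particular, $\bar F$ is positive definite.

**Lemma 1 (Random field).** *There is a radial positive definite function $\tau\in C^\infty(\mathbb R^d)$, supported in $\{\|x\|\le4d\}$ and with $\tau(0)=1$, such that the following holds. Put*
$$\varphi(x)=e^{-\|x\|^2/4}\tau(x),\qquad \Gamma=\varphi^2.$$
*Then $\bar\Gamma(x-x')$ is the covariance of a centered Gaussian field $W$ with $C^\infty$ paths, and*
$$\mathbb E\max_{0\le j\le3}\sup_x\|\nabla^jW(x)\|\le C\sqrt{d\log d}.$$

**Proof.** Let $m=d+4$ and $b_0(x)=(1-\|x\|^2/m^2)_+^m$. For a unit vector $u$, the chain rule gives
$$|\partial_u^4b_0(x)|\le C(1-\|x\|^2/m^2)_+^{m-4}.$$
The integrals $I_n=\int(1-\|x\|^2)_+^n\,dx$ satisfy $I_{n-1}/I_n=1+d/(2n)$. Hence $I_{2m-8}\le2^8I_{2m}$, and so $\|\partial_u^4b_0\|_2\le C\|b_0\|_2$.

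Convolve $b_0$ with a sufficiently narrow radial mollifier and normalize. This gives a smooth radial function $b$, supported in $\{\|x\|\le2d\}$, with $\|b\|_2=1$ and $\|\partial_u^4b\|_2\le C$.

Set $\tau=b*b$. It is the characteristic function of a probability density proportional to $|\hat b|^2$. By Plancherel's theorem, the eighth moment of this density in every unit direction is at most $C$. The function $\Gamma$ is the characteristic function of the sum of two independent such vectors and an independent standard Gaussian vector. Its spectral measure therefore also has bounded eighth directional moments.

The Gaussian Fourier series associated with $\bar\Gamma$ defines a smooth periodic field $W$. Since $\bar\Gamma=\Gamma$ near $0$, Hölder's inequality gives
$$\operatorname{Var}(\partial_{u_1}\cdots\partial_{u_j}W(x))\le C\qquad(j\le4,\ \|u_i\|\le1).$$

For $j\le3$, regard this derivative as a Gaussian process indexed by $x\in[0,P]^d$ and by $u_1,\dots,u_j$ in the unit ball. It has bounded variance and is $C$-Lipschitz in $L^2$ as a function of its index. Its covering numbers at scales $t\le C$ are thus at most $(CP\sqrt d/t)^{4d}$. Dudley's inequality bounds the expected supremum by a constant times the integral of the square root of the logarithm of these covering numbers (Vershynin, 2018, Theorem 8.1.3). This integral is $O(\sqrt{d\log d})$. ∎

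**Lemma 2 (Slope estimation).** *Let $\alpha,\gamma>0$, let $a\sim N(0,\alpha^2I/d)$ be independent of $W$, and put*
$$h(z)=\langle a,z\rangle+\gamma W(z).$$
*A probe at $z$ returns $\langle a,z\rangle$, $h(z)$, $\nabla h(z)$ and $\nabla^2h(z)$. Suppose that $n\le d/4$ and $2n\alpha^2\le\gamma^2d$. Then every estimate $\hat a$ computed from $n$ adaptive probes satisfies*
$$\mathbb P(\|\hat a-a\|\le\alpha/3)\le e^{-d/32}.$$

**Proof.** Fix the random seed. Each probe point is determined by the earlier answers, and each answer is linear in the Gaussian pair $(a,W)$. By induction on the probes, the posterior law of $(a,W)$ is Gaussian. Its covariance is the one obtained by fixing the realized points $z_1,\dots,z_n$ in advance. We therefore bound this covariance for arbitrary fixed points.

**Step 1: Removing few directions.** Call $i$ and $j$ *linked* if $z_i-z_j$ has a representative $\Delta_{ij}$ modulo $P\mathbb Z^d$ of norm at most $4d$. The representative is unique because $P>8d$.

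The sum of the $\Delta_{ij}$ along a simple cycle of links belongs to $P\mathbb Z^d$ and has norm at most $4dn<P$. It is therefore zero. Thus the vectors on a spanning forest span all the $\Delta_{ij}$, and
$$S=\operatorname{span}\{z_i,\Delta_{ij}\}$$
has dimension at most $2n\le d/2$.

**Step 2: Reducing to a scalar problem.** Fix a unit vector $v\perp S$, and put $A=\langle a,v\rangle$ and $Z=\partial_vW$. The observations are equivalent to the following two groups, where $u$ and $u'$ range over $v^\perp$:

- the *odd* observations $A+\gamma Z(z_i)$ and $\partial_uZ(z_i)$;
- the *even* observations $\langle a,z_i\rangle$, $W(z_i)$, $\langle a,u\rangle+\gamma\partial_uW(z_i)$, $\partial_u\partial_{u'}W(z_i)$ and $\partial_v^2W(z_i)$.

Derivatives of $W$ at unlinked points are uncorrelated. At linked points, the covariance of an odd and an even derivative is, up to sign, a derivative of $\Gamma$ at $\Delta_{ij}\in v^\perp$ of odd order in $v$. It vanishes because $\Gamma$ is radial. Also, the even observations involve $a$ only through its projection onto $v^\perp$. Hence the even group is independent of $A$ and the odd group jointly.

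The posterior variance of $A$ is therefore the smallest mean squared error of a linear combination of the odd observations. Every such combination has the form $\bar cA+\gamma\mathcal LZ$, where
$$\mathcal LF=\sum_{i=1}^n\big(c_iF(z_i)+\partial_{u_i}F(z_i)\big),\qquad u_i\perp v,\qquad \bar c=\sum_ic_i.$$
Its mean squared error is
$$(1-\bar c)^2\alpha^2/d+\gamma^2\operatorname{Var}(\mathcal LZ).$$

**Step 3: Showing that the noise cannot be cancelled.** The covariance kernel of $Z$ is $-\partial_v^2\bar\Gamma$. On the hyperplane $v^\perp$,
$$-\partial_v^2\Gamma=\Gamma+J,\qquad J(x)=e^{-\|x\|^2/2}\big(-\partial_v^2(\tau^2)\big)(x).$$
The function $J$ is a product of positive definite functions and is supported in $\{\|x\|\le4d\}$.

The variance of $\mathcal LZ$ involves only values and derivatives along $v^\perp$, at the points $\Delta_{ij}\in v^\perp$. Applying $\mathcal L$ in each of the two arguments of a kernel, we obtain
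$$\operatorname{Var}(\mathcal LZ)=(\mathcal L\otimes\mathcal L)(\bar\Gamma+\bar J)\ge(\mathcal L\otimes\mathcal L)\bar\Gamma.$$

The translates of $\varphi$ have disjoint supports, so $\bar\Gamma=\bar\varphi^2$. The Fourier series of $\bar\varphi$ gives a smooth map $e$ into the unit sphere of $\ell^2$ such that $\bar\varphi(x-x')=\langle e(x),e(x')\rangle$. Consequently,
$$(\mathcal L\otimes\mathcal L)\bar\Gamma=\|Q\|_{\mathrm{HS}}^2,\qquad Q=\mathcal L(e\otimes e).$$
The range of $Q$ lies in the span of the $2n$ vectors $e(z_i)$ and $\partial_{u_i}e(z_i)$. Its trace is $\mathcal L(\|e\|^2)=\bar c$. The Cauchy–Schwarz inequality for its eigenvalues yields
$$\operatorname{Var}(\mathcal LZ)\ge\frac{\bar c^2}{2n}.$$

**Step 4: Concluding.** Since $\gamma^2/(2n)\ge\alpha^2/d$, the posterior variance of $A$ is at least
$$\frac{\alpha^2}{d}\min_{\bar c}\big((1-\bar c)^2+\bar c^2\big)=\frac{\alpha^2}{2d}.$$
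This holds for every unit $v\in S^\perp$, and $d'=\dim S^\perp\ge d/2$. Given the answers, the projection of $a$ onto $S^\perp$ is thus distributed as $N(0,\alpha^2I/(2d))$ plus an independent vector. Among balls of a given radius, a centered isotropic Gaussian gives the most mass to the centered one. Therefore
$$\mathbb P(\|\hat a-a\|\le\alpha/3\mid\text{answers})\le\mathbb P(\chi^2_{d'}\le d'/2)\le e^{-d'/16}\le e^{-d/32}.$$
∎

## B Proof of Theorem 1

**Step 1: Constructing the inner function.**

Fix a smooth function $\zeta$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
$$\Psi_0(t)=\tfrac12t^2\zeta(t),\qquad \Psi(t)=\Psi_0(t)-\tfrac14\Psi_0(2t),\qquad \omega(t)=t\zeta(t).$$
The function $\Psi$ is supported in $\{\frac12\le|t|\le2\}$.

Let $\eta\le1/16$ be a small absolute constant, fixed in Lemma 3. Call $(a,w)$ *admissible* if $\|a\|\le\eta$, $w\in C^\infty(\mathbb R^p)$, and $\|\nabla^jw\|\le\eta$ everywhere for $0\le j\le3$.

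Take such a pair, an integer $N\ge1$, and $\theta\in[0,1)$. For $k\in\mathbb Z$, let $\theta_k$ be $\theta$ rounded down to a multiple of $\eta2^{-k}$. Write
$$h(x)=\langle a,x\rangle+w(x),\qquad r=y-\langle a,x\rangle-\theta,$$
and define
$$g_0(x,y)=\frac12\|x\|^2+\sum_{k=-\infty}^{N-1}4^{-k}\Psi\big(2^k(y-\theta_k)-h(2^kx)\big)+4^{-N}\Psi_0(2^Nr).\tag{2}$$

**Lemma 3.** *If $\eta$ is small enough, then $g_0\in C^\infty$ and*
$$\|\nabla^2g_0-I\|\le0.1,\qquad \|\nabla^3g_0\|\le2^N,\qquad \arg\min_yg_0(x,y)=\langle a,x\rangle+\theta.$$
*In a neighborhood of any point, the only nonzero terms of the sum in (2) have indices in the set*
$$\mathcal I(r)=\{k<N:3/8\le2^k|r|\le17/8\},$$
*which has at most three elements.*

**Proof.** The argument of the $k$th term equals $2^kr+e_k(2^kx)$, where
$$e_k(x)=2^k(\theta-\theta_k)-w(x),\qquad |e_k|\le2\eta\le1/8.$$
Together with $17/3<8$, this proves the statement about $\mathcal I(r)$, and hence smoothness.

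Telescoping gives
$$\sum_{k<N}4^{-k}\Psi(2^kr)+4^{-N}\Psi_0(2^Nr)=r^2/2.$$
It follows that
$$g_0=\tfrac12\|x\|^2+\tfrac12r^2+\sum_{k<N}4^{-k}E_k(2^kx,2^kr),$$
where
$$E_k(x,t)=\Psi(t+e_k(x))-\Psi(t)=e_k(x)\int_0^1\Psi'(t+ue_k(x))\,du.$$
The derivatives of $E_k$ of order at most three have norm at most $C\eta$. Again, only indices in $\mathcal I(r)$ contribute locally. Since $\|a\|\le\eta$, we get
$$\|\nabla^2g_0-I\|\le C\eta,\qquad \|\nabla^3g_0\|\le C\eta2^N.$$
Choose $\eta$ so that $C\eta\le0.1$.

Finally, $\mathcal I(0)$ is empty. Hence $\partial_yg_0=0$ at $r=0$, and strong convexity identifies this point as the minimizer. ∎

**Step 2: Bounding the depth of the queries.**

Call a query *deep* if $|r|<4\cdot2^{-N}$. The last term of (2) vanishes near every query that is not deep.

**Lemma 4.** *There is an absolute integer $C_0$ with the following property. Fix an admissible pair and a deterministic algorithm with $T$ queries. If $N=C_0T$ and $\theta$ is uniform on $[0,1)$, then the probability of a deep query is at most $0.1$.*

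**Proof.** For the query $(x_t,y_t)$, put $b_t=y_t-\langle a,x_t\rangle$. Let $m_0=0$, and let $m_t$ be the least integer $m\ge0$ such that
$$|b_i-\theta|\ge4\cdot2^{-m}\quad\text{for all }i\le t.$$
Before the first deep query, this sequence is nondecreasing and bounded by $N$.

Near the $t$th query, the terms with $k\ge m_t$ vanish. The remaining terms depend on $\theta$ only through $\theta_{m_t}$, because the rounding grids are nested. Therefore the *record* $(m_i,\theta_{m_i})_{0\le i\le t}$ determines the first $t$ answers, and hence $b_{t+1}$.

We count the possible records for $t<T$.

- There are at most $\binom{N+T}{T}$ choices of the sequence $(m_i)$.
- There are at most $17/\eta$ choices of $\theta_0$.
- If $m_i=m_{i-1}$, the next rounded value is already known.
- If $m_i>m_{i-1}$, minimality gives $|b_i-\theta|<8\cdot2^{-m_i}$. Given the earlier record, this leaves at most $16/\eta+2\le17/\eta$ choices of $\theta_{m_i}$.

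If query $t+1$ is the first deep query, then $\theta$ lies within $4\cdot2^{-N}$ of the number $b_{t+1}$ determined by one of these records. The probability is therefore at most
$$8T\,2^{-N}\binom{N+T}{T}\Big(\frac{17}\eta\Big)^T\le8T\Big(\frac{17e(C_0+1)}{\eta\,2^{C_0}}\Big)^T.$$
This is at most $0.1$ for large $C_0$. ∎

**Step 3: Reducing to slope estimation.**

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that*
$$T\ge16,\qquad p\ge16T,\qquad N=C_0T,\qquad 0<\alpha^2\le\frac{c_0}{T\log T}.$$
*There is a distribution over $\theta$ and admissible pairs with $\|a\|\le2\alpha$ for which the following holds. If an algorithm makes $T$ queries to $g_0$ and lists $T+1$ vectors, then the probability that some listed vector is within $\alpha/3$ of $a$ is at most $1/4$.*

**Proof.** Set $d=16T$ and $n=4T$. Draw $a$ and $W$ as in Lemma 2, using the first $d$ coordinates of $\mathbb R^p$. Draw $\theta$ uniformly and independently. Put $w=\gamma W$ with $\gamma=c_1/\sqrt{d\log d}$.

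For small $c_1$, Lemma 1 and Markov's inequality give the required bounds on $w$ with probability at least $0.95$. Chebyshev's inequality gives $\|a\|\le2\alpha$ with probability at least $0.95$. Let $\mathcal E$ be the intersection of these events. Choose $c_0$ so that $2\alpha\le\eta$ and $2n\alpha^2\le\gamma^2d$. The distribution in the proposition is the conditional law given $\mathcal E$.

Consider the following simulator, which knows $\theta$ and the algorithm's seed. To answer a query $(x,y)$, it probes at $x$ and computes $r$. If the query is deep, it stops and lists zero vectors. Otherwise it probes at $2^kx$ for each $k\in\mathcal I(r)$. It returns the value, gradient and Hessian of $\frac12\|x\|^2$ plus the corresponding terms of (2).

The simulator is defined for all $(a,W)$ and makes at most $n$ probes. Under the unconditioned law, Lemma 2 and a union bound show that its list succeeds with probability at most
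$$(T+1)e^{-T/2}\le0.01.$$
On $\mathcal E$, Lemma 3 shows that it reproduces the true run unless a deep query occurs. By Lemma 4, the true success probability given $\mathcal E$ is at most $0.1+0.01/0.9<1/4$. ∎

**Step 4: Characterizing the complexity.**

Take $g=g_0$ and $f(x,y)=\frac12\|x\|^2-y$. By Lemma 3, this instance lies in $\mathcal W(p,2^N)$ and satisfies
$$\Phi(x)-\Phi(x^*)=\tfrac12\|x-a\|^2.$$
Replace $T$ by $\max\{T,16\}$. If the constant $c$ in the theorem is small enough, we still have $p\ge16T$ and $2^{C_0T}\le\rho$.

*Randomized algorithms.* Put $\alpha^2=18\epsilon$. The third bound on $T$ ensures that $\alpha^2\le c_0/(T\log T)$. An $\epsilon$-solution is exactly a point within $\alpha/3$ of $a$. Proposition 1 bounds the average success probability by $1/4$, so the same bound holds on some instance.

*Deterministic algorithms.* Run the algorithm with $a=0$ and $w=0$. By Lemma 4, we may fix $\theta$ so that no query is deep. Choose a unit vector $u$ orthogonal to all the queried $x_t$ and to the output $\hat x$. For a small absolute constant $\eta'$, the pair
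$$a=\eta'u,\qquad w(x)=-\eta'\omega(\langle u,x\rangle)$$
is admissible.

Its function $h$ vanishes near $u^\perp$, and $r$ is unchanged at every query. The two inner functions therefore agree near every query, so the algorithm returns the same $\hat x$. Its gap on the new instance is at least $(\eta')^2/2$. Taking $\epsilon_0<(\eta')^2/2$ completes the proof. ∎

## C Proofs of Theorems 2 and 3

**Step 1: Rescaling the instance.** Use inner variables $(y,z)\in\mathbb R\times\mathbb R^p$. For $V>0$, define
$$g(x,y,z)=\frac{10}9\mu_yD^2\,g_0\Big(\frac{\Lambda x}D,\frac yD\Big)+\frac{\mu_y}2\Big\|z-\frac\Lambda2x\Big\|^2,$$
$$f_0(x,y,z)=\frac{2\mu_x}{\Lambda^2}\|z\|^2-Vy.$$
The inner Hessian lies between $\mu_yI$ and $\frac{11}9\mu_yI$. The mixed derivative has norm at most $(\frac19+\frac12)\widetilde L_{xy}$. Also, $\|\nabla^2f_0\|\le L/2$ because $\mu_x\le L_0/8$. Thus Assumption 1 holds.

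The inner solution is
$$y^*(x)=\Lambda\langle a,x\rangle+D\theta,\qquad z^*(x)=\Lambda x/2.$$
Its norm at $x=0$ is at most $D$. The objective satisfies
$$\Phi(x)-\Phi(x^*)=\frac{\mu_x}2\|x-x^*\|^2,\qquad x^*=\frac{V\Lambda}{\mu_x}a.$$
At the solution, $\nabla_{(y,z)}f_0=V(-1,2a)$.

Given $R>0$, put $\alpha=\mu_xR/(V\Lambda)$, so that $x^*=Ra/\alpha$. Suppose that Proposition 1 applies with this $\alpha$. Then $\|x^*\|\le2R$, and any list of $T+1$ points computed from $T$ queries misses the closed ball of radius $R/3$ around $x^*$ with probability at least $3/4$. Outside this ball, the gap exceeds $\mu_xR^2/18$.

**Step 2: The term $\sigma^2/(\mu_x\epsilon)$.** If $U>0$, take
$$f=f_0,\qquad V=U/2,\qquad R=\sqrt{18\epsilon/\mu_x}.$$
Then $2R\le B$, and the inner gradient of $f$ at the solution has norm at most $2V=U$. The instance belongs to $\mathcal F_{scsc}$, and
$$\alpha^{-2}=\frac{\sigma^2}{72\mu_x\epsilon}.$$

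**Step 3: The term $L_0^2/\mu_x^2$.** Take $R=B/2$, $\ell=\Lambda R/6$, and $f=f_0+\Xi$, where
$$\Xi(y,z)=V\ell\;\zeta\Big(\frac{2\|z-z^*(x^*)\|}{\ell}\Big)\;\omega\Big(\frac{y-2\langle a,z\rangle-D\theta}{\ell}\Big).$$
This function is smooth, and $\|\nabla^2\Xi\|\le C_1V/\ell$ for an absolute constant $C_1$. Set $V=L\ell/(2C_1)$, so that $\nabla f$ is $L$-Lipschitz.

The correction $\Xi$ vanishes on the graph of the inner solution, so $\Phi$ is unchanged. At the solution, $\nabla\Xi=V(1,-2a)$, so $\nabla_{(y,z)}f=0$ there. The instance therefore belongs to $\mathcal F_{scsc}$ for every $U\ge0$. Moreover,
$$\alpha^{-2}=\Big(\frac{L_0}{12C_1\mu_x}\Big)^2,\qquad \frac{\mu_xR^2}{18}\ge\epsilon.$$

Run the algorithm with $f_0$ in place of $f$. List its output and the points $2z_t/\Lambda$ from its $T$ queries. If this list misses the ball of radius $R/3$ around $x^*$, then $\Xi$ vanishes near every query. The run with $f$ is then identical, and it fails.

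**Step 4: Combining the cases.** One of the two choices has $\alpha^{-2}\ge cH_{scsc}$. Note that $H_{scsc}\ge64$. If the constant in Theorem 2 is small enough, Proposition 1 applies to this choice with $\max\{T,16\}$ queries. This proves Theorem 2.

For Theorem 3, take $\mu_x=72\epsilon/B^2\le L_0/8$. Then $\mathcal F_{scsc}\subseteq\mathcal F_{csc}$ and $H_{scsc}=\Theta(H_{csc})$. ∎

## D Proofs of Theorems 4 and 5

**Step 1: Bounding the penalty gradient.** Assumption 1 implies
$$|g(x',y')-g(x',y)-g(x,y')+g(x,y)|\le\widetilde L_{xy}\|x'-x\|\|y'-y\|.$$
Letting $x'\to x$ shows that $\nabla_xg$ is $\widetilde L_{xy}$-Lipschitz in $y$.

For a unit vector $v$ and $t>0$, optimality of $x^*$ gives
$$0\le\Phi(x^*+tv)-\Phi(x^*)\le t\langle\nabla_xf(x^*,y^*(x^*)),v\rangle+t\Lambda U+O(t^2).$$
Hence $\|\nabla_xf(x^*,y^*(x^*))\|\le\sigma$. Write $u(z)=\|\nabla_yf(z,y^*(z))\|$. Since $z\mapsto(z,y^*(z))$ is $2\Lambda$-Lipschitz,
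$$\max\{\Lambda u(z),\ \|\nabla_xf(z,y^*(z))\|\}\le\sigma+2L_0\|z-x^*\|.\tag{3}$$

Let $s\le\mu_y/(2L)$. The function $(g+sf)(z,\cdot)$ is $\mu_y/2$-strongly convex, and its gradient at $y^*(z)$ has norm $su(z)$. If $y_s(z)$ denotes its minimizer, then
$$\|y_s(z)-y^*(z)\|\le\frac{2su(z)}{\mu_y},\qquad 0\le\Phi(z)-\Phi_s(z)\le\frac{su(z)^2}{\mu_y}.\tag{4}$$
Both minimizers are unique and continuous in $z$. The envelope theorem gives
$$\nabla\Phi_s(z)=\nabla_xf(z,y_s(z))+\frac{\nabla_xg(z,y_s(z))-\nabla_xg(z,y^*(z))}s.$$
Using (3), (4) and $sL\le\widetilde L_{xy}/2$, we obtain
$$\|\nabla\Phi_s(z)\|\le\|\nabla_xf(z,y^*(z))\|+3\Lambda u(z)\le4\sigma+8L_0\|z-x^*\|.\tag{5}$$

Put $M=4\sigma+24L_0B$. On $\{\|z\|\le2B\}$, we have $u(z)\le M$ and $\|\nabla\Phi_s(z)\|\le M$. Letting $s\to0$ shows that $\Phi$ is $M$-Lipschitz there.

**Step 2: Bounding the bias.** For $0<\delta\le M$, choose
$$\nu=\frac{\delta B}{4M},\qquad s=\min\Big\{\frac{\mu_y}{2L},\frac{\mu_y\nu\delta}{8pM^2}\Big\},\qquad \xi=\frac{\delta}{8(L+2\widetilde L_{xy}/s)}.$$
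Then $\|G_k-\nabla\Phi_s(z_k)\|\le\delta/8$.

Let $F^\nu(x)$ denote the average of $F$ over the ball of radius $\nu$ around $x$. For locally Lipschitz $F$, the divergence theorem gives
$$\nabla F^\nu(x)=\frac p\nu\,\mathbb E[F(x+\nu v)v],$$
where $v$ is uniform on the unit sphere. Applying this to $\Phi_s-\Phi$ and using (4) yields
$$\|\mathbb E[G_k\mid x_k]-\nabla\Phi^\nu(x_k)\|\le\delta/4.$$

The function $\Phi^\nu$ is $\mu_x$-strongly convex, where $\mu_x=0$ in the convex case. Also, $\Phi^\nu\ge\Phi$ and $\Phi^\nu(x^*)\le\Phi(x^*)+M\nu$. Since $\|x_k-x^*\|\le2B$, it follows that
$$\langle\mathbb E[G_k\mid x_k],x_k-x^*\rangle\ge\Phi(x_k)-\Phi(x^*)+\frac{\mu_x}2\|x_k-x^*\|^2-\delta B.$$
By (5) and the choice of $\nu$,
$$\|G_k\|\le4\sigma+8L_0\|x_k-x^*\|+\delta.\tag{6}$$

Let $A_k=\mathbb E\|x_k-x^*\|^2$ and $E_k=\mathbb E\Phi(x_k)-\Phi(x^*)$. Projection is nonexpansive, so
$$A_{k+1}\le(1-\beta\mu_x)A_k-2\beta E_k+2\beta\delta B+\beta^2\mathbb E\|G_k\|^2.\tag{7}$$

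**Step 3: The strongly convex case.** Choose
$$\beta=\min\Big\{\frac{\mu_x}{384L_0^2},\frac{\epsilon}{96\sigma^2}\Big\},\qquad \delta=\min\Big\{M,\frac\epsilon{4B},\sqrt{\frac\epsilon{6\beta}}\Big\},\qquad \lambda=1-\frac{\beta\mu_x}2.$$
The second entry in the definition of $\beta$ is omitted when $\sigma=0$. By (6),
$$\mathbb E\|G_k\|^2\le48\sigma^2+192L_0^2A_k+3\delta^2.$$
Substitution in (7) gives
$$E_k\le\frac{\lambda A_k-A_{k+1}}{2\beta}+\frac{3\epsilon}4.$$
Multiply by $\lambda^{-k-1}$, sum over $k$, and use convexity. The result is
$$\mathbb E\Phi(\hat x)-\Phi(x^*)\le\frac{B^2\lambda^K}{2\beta}+\frac{3\epsilon}4.$$
This is at most $\epsilon$ for
$$K=\Big\lceil\frac2{\beta\mu_x}\log\Big(1+\frac{2B^2}{\beta\epsilon}\Big)\Big\rceil=\widetilde O(H_{scsc}).$$

**Step 4: The convex case.** Choose
$$\beta=\frac\epsilon{8M^2},\qquad \delta=\min\Big\{M,\frac\epsilon{4B}\Big\},\qquad \lambda=1.$$
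By (6), $\|G_k\|\le2M$. Summing (7) gives
$$\mathbb E\Phi(\hat x)-\Phi(x^*)\le\frac{B^2}{2\beta K}+\frac\epsilon2.$$
It suffices to take $K=\lceil8M^2B^2/\epsilon^2\rceil=O(1+H_{csc})$.

**Step 5: Counting the inner queries.** Both inner problems have condition number at most $3\kappa_y$. Their minimizers have norm at most $D'=D+2\Lambda B+M/L$. Accelerated gradient descent reaches distance $\xi$ in
$$O\big(\sqrt{\kappa_y}\log(2+\kappa_yD'/\xi)\big)$$
queries (Nesterov, 2018, Section 2.2). Multiplying by $K$ proves both theorems. ∎

## E Proof of Theorem 6

Part 3 follows from the parameter choices in Appendix D, since all class parameters are absolute constants.

For the other statements, run gradient descent with step size $1/2$, projected onto the unit ball. If every gradient estimate has error at most $\sqrt\epsilon/4$, then
$$\|x_{k+1}-x^*\|\le\tfrac34\|x_k-x^*\|+\sqrt\epsilon/8.$$
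Since $\Phi(x)-\Phi(x^*)\le\|x-x^*\|^2$, it suffices to take $O(\log(1/\epsilon))$ steps.

For $\|x\|\le2$, both $y^*(x)$ and $\nabla f(x,y^*(x))$ are bounded by absolute constants, the latter by (3). Inner gradient descent finds a point $\hat y$ within distance $\xi\le1/2$ of $y^*(x)$ in $O(\log(1/\xi))$ queries. We use it in three ways.

*Implicit differentiation.* Evaluate
$$\nabla_xf-\nabla_x\nabla_yg\,(\nabla_y^2g)^{-1}\nabla_yf$$
at $(x,\hat y)$. Under Assumption 2, this differs from $\nabla\Phi(x)$ by $O(\rho\xi)$. Taking $\xi=c\sqrt\epsilon/\rho$ proves part 1.

*Finite differences.* The value $f(x,\hat y)$ approximates $\Phi(x)$ to error $O(\xi)$. Forward differences with step $\sqrt\xi$ use $p+1$ such values and have gradient error $O(\sqrt{p\xi})$. Taking $\xi=c\epsilon/p$ proves part 2.

*Minimax problems.* If $g=-f$, then $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. The estimate $\nabla_xf(x,\hat y)$ has error at most $2\xi$. Taking $\xi=\sqrt\epsilon/8$ proves the last statement. ∎
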